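# Cooperative Optimal Output Tracking for Unknown Multiagent Systems Under Gaussian Noise: The Exact Price of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper determines the least long-run average cost at which discrete-time linear agents with unknown dynamics can track a leader. The agents are controllable, square and nonresonant with the leader. They measure their states, are driven by Gaussian noise, and communicate over a leader-rooted digraph at one edge per step. The leader is any minimal linear exosystem, with matrix $E$. First, a least-squares algorithm that needs no initial stabilizing policy is shown to attain the known-model optimum plus an explicit price. Then, we prove that no policy attains a smaller total cost, except on a null set of plants. For almost every plant, the price is zero if and only if $\rho(E)\le1$. If $\rho(E)>1$ and the dominant eigenvalues are simple, the price of agent $i$ is generically of order $1/\sum_j\rho(E)^{-2d_{ij}}$, where the $d_{ij}$ are its distances from the agents known to share its dynamics. Finally, the price never exceeds the excess cost of a local robust time-invariant linear regulator, and it can be smaller by an arbitrary factor.

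## I. Introduction

Reinforcement learning has been combined with output regulation theory to design optimal tracking controllers without a model [1], [2], and data-driven designs are also available for multiagent systems [3]. Li and Dong [4] treat the cooperative optimal output tracking (COOT) problem without an initial stabilizing policy. Their agents learn a feedback gain and a solution of the regulator equations from a finite batch of noise-free data, and then keep both fixed. They assume that the leader matrix satisfies $\rho(E)\le1$, so that the distributed observer of [5] converges. The main alternative to solving the regulator equations is the internal model principle [6].

With process noise, an error in the feedforward gain is multiplied by the leader state, which may be unbounded even when $\rho(E)=1$. It is then unclear whether optimal tracking can be learned at all. Self-tuning theory shows that ignorance of the plant costs nothing on average when the reference is bounded [7]–[9]. Regret theory quantifies the vanishing loss for regulation [10], [11], and noisy regulation with unknown harmonic exosystems is studied in [12]. These results do not cover growing leaders. For an exponentially growing leader, even the standard consistency condition of least squares, $\log\lambda_{\max}=o(\lambda_{\min})$ [13], can fail.

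The closest quantitative precedent known to us is the nonvanishing excess prediction error of least squares for explosive autoregressions [14]. That result concerns one predictor and involves no control. Products of unstable eigenvalues also appear in stabilization over noisy channels [15], where the model is known.

This paper finds the optimal average cost of model-free COOT. Under Gaussian noise and Assumptions 1–4 below, the contributions are as follows.

(i) In contrast to [1]–[4] and [7]–[9], both noise and unbounded leaders are allowed. A distributed algorithm attains the cost $J_i^*+\Lambda_i$ almost surely, where $J_i^*$ is the known-model optimum and $\Lambda_i$ is explicit (Theorems 1 and 2).

(ii) For almost every plant, no policy has a smaller total cost (Theorem 3). Hence the condition $\rho(E)\le1$, imposed in [4] for the observer, is necessary and sufficient for learning optimal tracking of generic plants (Corollary 1).

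(iii) For an unstable leader with simple dominant eigenvalues, the value of sharing data is determined up to constants on every graph (Theorem 4). In large networks of identical generic agents with in-degree $b\ge2$, the price can be driven to zero exactly when $b\ge\rho(E)^2$ (Corollary 2).

(iv) In long-run average cost, the algorithm is at least as good as every local time-invariant linear regulator that tolerates small plant perturbations. This includes regulators designed from the exact model (Theorem 5).

*Notations:* $|\cdot|$ is the Euclidean or spectral norm, $|y|_M^2=y^\top My$, and $\rho(\cdot)$ is the spectral radius. The forward shift is $(\sigma f)(s)=f(s+1)$. The digraph $\bar{\mathcal G}$ has nodes $0,\dots,N$, where the leader $0$ has no incoming edge. The length of a shortest directed path from $j$ to $i$ is $d_{ij}$, with $d_{ii}=0$, and $d_{ij}=\infty$ if there is no path. The letter $c$ denotes positive constants that may change from line to line.

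## II. Problem Formulation And Preliminaries

Consider the system of [4] with process noise,
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t)+w_i(t),\qquad e_i(t)=C_ix_i(t)+S_iu_i(t)+Fv(t),\tag{1}$$
$$v(t+1)=Ev(t),\qquad y_d(t)=-Fv(t),\tag{2}$$
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, $e_i\in\mathbb R^{n_y}$ and $v\in\mathbb R^\nu$. The initial states are deterministic. The vectors $w_i(t)\sim\mathcal N(0,\Sigma_i)$, with $\Sigma_i>0$, are independent over $i$ and $t$. The matrices $\Theta_i=[A_i\;B_i]$ are unknown.

The followers are partitioned into known *classes*, whose members have the same $A,B,C,S,\Sigma$. Classes of size one give the heterogeneous setting of [4]. Let $\mathcal C_i$ be the set of followers $j$ in the class of $i$ with $d_{ij}<\infty$, so that $i\in\mathcal C_i$.

**Assumption 1.** Each pair $(A_i,B_i)$ is controllable.

**Assumption 2.** $m_i=n_y$, and $\mathcal P_i(\lambda)=\begin{bmatrix}\lambda I-A_i&-B_i\\ C_i&S_i\end{bmatrix}$ is invertible at every eigenvalue $\lambda$ of $E$.

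**Assumption 3.** Every follower can be reached from the leader in $\bar{\mathcal G}$.

**Assumption 4.** The leader is minimal: $(F,E)$ is observable and $v(0)$ is a cyclic vector of $E$.

**Remark 1.** Assumption 1 is stronger than the stabilizability assumed in [4], but it excludes only a null set. If $m_i>n_y$, the regulator equations have many solutions and the cost depends on the choice. Appending rows to $C_i,S_i,F$ is one way to fix that choice. Assumption 4 only removes modes that do not occur in $y_d$. No bound on $\rho(E)$ is assumed.

A policy is *admissible* if $u_i(t)$ is a measurable function of the states $x_j(s)$ with $s\le t-d_{ij}$, and of a random seed that is independent of the noise. The function may depend on all problem data except the $\Theta_j$. This covers every protocol in which messages, of any size, cross one edge per step.

From now on we fix a follower $i$ and omit its index where possible. Let $\mathcal O$ be the set of $\Theta$ satisfying Assumptions 1 and 2. It is the complement of a proper algebraic set, so it is open and has full measure. The regulator equations for $Z=[X^\top\;U^\top]^\top$ are
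$$XE=AX+BU,\qquad 0=CX+SU+F.\tag{3}$$
Let $q$ be the characteristic polynomial of $E$. For $\Theta\in\mathcal O$, the polynomial $\det\mathcal P$ is coprime with $q$, so $\mathcal P$ is invertible modulo $q$. Define $L_k=L_k(\Theta)$ by
$$\sum_{k=0}^{\nu-1}L_k\lambda^k\equiv\mathcal P(\lambda)^{-1}\begin{bmatrix}I_n\\0\end{bmatrix}\pmod q .$$

**Lemma 1.** For $\Theta\in\mathcal O$, (3) has a unique solution $Z(\Theta)$. For $\Theta,\Theta'\in\mathcal O$,
$$Z(\Theta')-Z(\Theta)=\sum_{k=0}^{\nu-1}L_k(\Theta')\,(\Theta'-\Theta)\,Z(\Theta)\,E^k.\tag{4}$$

*Proof.* Let matrix polynomials act on matrices with $\nu$ columns: coefficients multiply from the left, and $\lambda$ multiplies by $E$ from the right. Since $q(E)=0$, the action depends only on residues modulo $q$. Equation (3) reads $\mathcal P\cdot Z=[0\;\,-F^\top]^\top$, which has a unique solution. Moreover,
$$\mathcal P'\cdot(Z'-Z)=(\mathcal P-\mathcal P')\cdot Z=[I\;\,0]^\top(\Theta'-\Theta)Z.$$
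Applying the inverse of $\mathcal P'$ gives (4). $\Box$

Put $z=[x^\top\,u^\top]^\top$, $\phi=Zv$ and $\bar z=[\bar x^\top\,\bar u^\top]^\top=z-\phi$, so that $e=[C\;S]\bar z$. The performance is the time average of the stage cost of [4],
$$J_i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\big(|\bar x_i(t)|_{Q_i}^2+|\bar u_i(t)|_{R_i}^2\big),\qquad Q_i>0,\ R_i>0.\tag{5}$$
Let $P$ be the stabilizing solution of the Riccati equation of $(A,B,Q,R)$, and set
$$G=R+B^\top PB,\qquad K=G^{-1}B^\top PA,\qquad J^*=\operatorname{tr}(P\Sigma),\qquad \varepsilon(t)=[K\;I]\bar z(t).$$
By the implicit function theorem, $P$, $G$ and $K$ are real analytic on the set of stabilizable pairs. The matrices $Z$ and $L_k$ are rational on $\mathcal O$.

**Lemma 2.** Under any admissible policy, almost surely on the event $\sum_{t<T}|\bar z(t)|^2=O(T^{3/2})$,
$$\sum_{t<T}\big(|\bar x|_Q^2+|\bar u|_R^2\big)=TJ^*+\sum_{t<T}|\varepsilon|_G^2-|\bar x(T)|_P^2+o(T).\tag{6}$$
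Moreover, $J\ge J^*+\limsup_T T^{-1}\sum_{t<T}|\varepsilon|_G^2$ almost surely.

*Proof.* Since $\bar x(t+1)=\Theta\bar z(t)+w(t)$, the Riccati equation turns the stage cost into
$$|\bar x(t)|_P^2-|\bar x(t+1)|_P^2+|\varepsilon|_G^2+|w|_P^2+2w^\top P\Theta\bar z .$$
By the martingale strong law, the last term sums to $O\big(1+(\sum_{t<T}|\bar z|^2)^{0.6}\big)$. The law of large numbers for $|w|_P^2$ then gives (6).

If $J<\infty$, then $\sum_{t<T}|\bar z|^2=O(T)$. Each interval $[T,T+\sqrt T]$ therefore contains a $T'$ with $|\bar x(T')|^2=O(\sqrt T)$. Applying (6) at $T'$ proves the inequality. $\Box$

With a known model, the controller $\varepsilon\equiv0$ attains $J^*$ for every leader. The question is how close an admissible policy can come.

## III. Model-Based Expression for the Price of Learning

### A. Definition And Basic Properties

Factor $q=q_+q_0$, where $q_+$ contains the roots of modulus greater than one. Split $v=v^++v^0$ accordingly. Then $v^0$ is polynomially bounded, and $\phi^+=Zv^+$ extends to all integer times.

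Let $\mathcal S$ be the finite-dimensional space of real two-sided sequences with $q_+(\sigma)f=0$. Its elements decay exponentially in the past. Give it the Euclidean norm
$$\|f\|^2=\sum_{j\in\mathcal C_i}\ \sum_{s>d_{ij}}f(-s)^2.\tag{7}$$
This is the energy of $f$ in the samples that have reached follower $i$ by time zero. The norm for an isolated follower is written $\|f\|_\circ^2=\sum_{s\ge1}f(-s)^2$. Define
$$\Psi_k=[K\;I]L_k,\qquad \Psi[f]=\sum_{k=0}^{\nu-1}\Psi_kf(k),\qquad \omega(f)=\operatorname{tr}\big(\Psi[f]^\top G\,\Psi[f]\,\Sigma\big).$$
For a subspace $\mathcal M\subseteq\mathcal S$, let $\operatorname{Tr}_{\mathcal M}\omega$ be the sum of $\omega$ over an orthonormal basis of $\mathcal M$. The relevant subspaces are
$$\mathcal M_t=\{\xi^\top\phi^+(t+\cdot):\xi\in\mathbb R^{n+m}\}=\sigma^t\mathcal M_0 .$$
The *price of learning* of follower $i$ is
$$\Lambda_i=\lim_{T\to\infty}\frac1T\sum_{t<T}\Lambda(t),\qquad \Lambda(t)=\operatorname{Tr}_{\mathcal M_t}\omega\le\operatorname{Tr}_{\mathcal S}\omega.\tag{8}$$
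Let $\kappa_t(k,l)$ be the sum of $f(k)f(l)$ over an orthonormal basis of $\mathcal M_t$. It is bounded in $t$, and
$$\Lambda(t)=\sum_{k,l=0}^{\nu-1}\kappa_t(k,l)\operatorname{tr}(\Psi_k^\top G\Psi_l\Sigma).\tag{9}$$

We shall use that *the shifts of $\mathcal M_0$ span $\mathcal S$*. Their span is shift invariant, so it is the kernel of $\tilde q(\sigma)$ for a monic divisor $\tilde q$ of $q_+$. It contains the coordinates of $Fv^+=-[C\;S]\phi^+$, so Assumption 4 forces $\tilde q=q_+$.

**Theorem 1.** Under Assumptions 1–4, the limit in (8) exists. It is positive if and only if $\rho(E)>1$ and $C\ne SK$. The condition $C\ne SK$ holds for almost every $\Theta$.

*Proof.* If $\rho(E)\le1$, then $\mathcal S=\{0\}$ and $\Lambda_i=0$. Otherwise $r=\dim\mathcal M_0\ge1$. Represent $\mathcal M_0$ by a vector $\pi\in\wedge^r\mathcal S$. The Jordan form of $\wedge^r\sigma$ gives
$$(\wedge^r\sigma)^t\pi=t^d\varrho^t(\pi_t+o(1))$$
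for some $d\ge0$ and $\varrho>0$. Here $\pi_t$ is a combination of fixed, linearly independent eigenvectors with coefficients of the form $e^{\mathrm i\theta t}$. Thus $\pi_t$ is almost periodic and bounded away from zero.

The map $\mathcal M\mapsto\operatorname{Tr}_{\mathcal M}\omega$ is continuous on the Grassmannian, and extends continuously to the projective space of $\wedge^r\mathcal S$. Hence $\Lambda(t)$ is an almost periodic sequence plus $o(1)$, and its mean exists.

At an eigenvalue $\lambda$ of $E$, write
$$\Psi(\lambda)=\sum_k\Psi_k\lambda^k=[K\;I]\mathcal P(\lambda)^{-1}[I\;\,0]^\top.$$
If $\Psi(\lambda)=0$, then $[K\;I]=Y[C\;S]$ for some square $Y$, and therefore $C=SK$. Conversely, if $C=SK$, then $S$ is invertible because $[C\;S]$ has full row rank. In that case $\Psi_k=S^{-1}[C\;S]L_k=0$, and $\Lambda_i=0$.

Suppose that $C\ne SK$. We claim that
$$f\mapsto\sum_{s=0}^{\nu-1}\omega(\sigma^sf)\quad\text{is positive definite on }\mathcal S.\tag{10}$$
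The sequence $s\mapsto\Psi[\sigma^sf]$ obeys the recurrence $q_+$. If it vanishes for $0\le s<\nu$, it vanishes identically. However, the highest-degree term $as^d\lambda^s$ of $f$ with base $\lambda$ produces the nonzero term $a\Psi(\lambda)s^d\lambda^s$. This proves (10).

For a unit vector $f\in\mathcal M_t$ we have $\Lambda(t+s)\ge\omega(\sigma^sf)/\|\sigma^sf\|^2$. Thus $\sum_{s<\nu}\Lambda(t+s)\ge c$ for all $t$, and $\Lambda_i>0$.

Finally, $C=SK$ means that $K(\Theta)$ equals the fixed matrix $S^{-1}C$. The open set of stabilizable pairs is connected, since it is invariant under $\Theta\mapsto\gamma\Theta$ for $0\le\gamma\le1$. On this set $K$ is analytic and nonconstant, so its level sets are null. $\Box$

**Remark 2.** If $Z$ is injective on the unstable subspace of $E$, then $\mathcal M_t=\mathcal S$ for all $t$. If the unstable eigenvalues $\lambda_k$ are also simple, then $\Lambda_i=\operatorname{tr}(\Gamma^{-1}H)$, where
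$$\Gamma_{kl}=\frac{\sum_{j\in\mathcal C_i}(\bar\lambda_k\lambda_l)^{-d_{ij}}}{\bar\lambda_k\lambda_l-1},\qquad H_{kl}=\operatorname{tr}\big(\Psi(\lambda_k)^*G\,\Psi(\lambda_l)\Sigma\big).$$
For a single unstable eigenvalue $\lambda$, this becomes
$$\Lambda_i=\frac{\lambda^2-1}{\sum_{j\in\mathcal C_i}\lambda^{-2d_{ij}}}\,\operatorname{tr}\big(\Psi(\lambda)^\top G\,\Psi(\lambda)\Sigma\big).\tag{11}$$

### B. Approximation by Data Matrices

The next lemma is used in both the upper and the lower bound. Let $h_t\to\infty$ be integers with $h_t\le t$, and let $\mu_t\ge1$ be polynomially bounded. Define the sample set
$$\mathcal D_t=\{(j,s):j\in\mathcal C_i,\ t-h_t\le s<t-d_{ij}\}$$
and the matrices
$$W_t=\mu_tI+\sum_{\mathcal D_t}\phi(s)\phi(s)^\top,\qquad V_t=\mu_tI+\sum_{\mathcal D_t}z_j(s)z_j(s)^\top.\tag{12}$$

**Lemma 3.** For fixed integers $k,l\ge0$:

1. $\phi(t+k)^\top W_t^{-1}\phi(t+l)=\kappa_t(k,l)+o(1)$.
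2. $\mu_t|W_t^{-1}\phi(t+k)|^2\to0$.
3. If $\delta_t^2:=\mu_t^{-1}\sum_{\mathcal D_t}|\bar z_j(s)|^2<1$, then $(1-\delta_t)^2W_t\le V_t\le(1+\delta_t)^2W_t$.

*Proof.* Write $h=h_t$, and let $\|\cdot\|_h$ be (7) with the sums restricted to $s\le h$.

We first show that, for each fixed integer $s$,
$$|f(s)|\le o(1)\|f\|_h\quad\text{uniformly over solutions of }q_0(\sigma)f=0\text{ on }[-h,\infty).\tag{13}$$
Otherwise there are solutions with $f(s)=1$ and bounded $\|f\|_h$ along a sequence $h\to\infty$. A subsequence converges pointwise to a nonzero two-sided solution that tends to zero at $-\infty$. This is impossible, because such a solution is an exponential polynomial whose bases have modulus at most one.

For $g\in\mathcal S$ we have $|g(-s)|\le c\varrho^{-s}\|g\|$ for $s\ge1$, with some $\varrho>1$. For $f$ as in (13), also $|f(-s)|\le\|f\|_h$ for $1\le s\le h$. Dominated convergence and (13) give $|\langle g,f\rangle_h|\le o(1)\|g\|\|f\|_h$. Hence
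$$\|g+f\|_h^2\ge(1-o(1))\big(\|g\|^2+\|f\|_h^2\big).\tag{14}$$

Fix a functional $a(f)=\sum_{k\ge0}a_kf(k)$ with finitely many terms. Write $f_\xi=\xi^\top\phi(t+\cdot)=f_\xi^++f_\xi^0$. Then
$$\sum_{k,l}a_ka_l\,\phi(t+k)^\top W_t^{-1}\phi(t+l)=\sup_{\xi\ne0}\frac{a(f_\xi)^2}{\mu_t|\xi|^2+\|f_\xi\|_h^2},$$
$$\sum_{k,l}a_ka_l\,\kappa_t(k,l)=\max_{g\in\mathcal M_t,\ \|g\|\le1}a(g)^2 .$$
By (13) and (14), the first quantity is at most the second plus $o(1)$.

For the reverse inequality we may assume $\mathcal M_t\ne\{0\}$. Take a maximizer $g$ of norm one. The vector $\sigma^{-t}g\in\mathcal M_0$ is exponentially small, so $g=f_\xi^+$ for an exponentially small $\xi$. Then $\mu_t|\xi|^2$, $\|f_\xi^0\|_h$ and $a(f_\xi^0)$ tend to zero, while $\|g\|_h\to1$. The two quantities therefore differ by $o(1)$, and polarization proves 1).

Apply 1) with both $\mu_t$ and $2\mu_t$. Since $W_t^{-1}-(W_t+\mu_tI)^{-1}\ge\frac12\mu_tW_t^{-2}$, we obtain 2). Finally, the triangle inequality gives
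$$\big||\xi|_{V_t}-|\xi|_{W_t}\big|\le\delta_t\sqrt{\mu_t}\,|\xi|\le\delta_t|\xi|_{W_t},$$
which is 3). $\Box$

## IV. Data-Driven COOT By Least Squares

### A. Data Collection

A rough model is obtained from rare probing blocks, a device taken from [16]. Here the blocks must work however large the signals already are.

A block consists of $m$ consecutive sub-blocks of length $2n+\nu+1$, so its length is $\ell=m(2n+\nu+1)$. Throughout the block, the input is $U'v(t)$ for a fixed matrix $U'$. In sub-block $r$, the impulse $\alpha\mathbf e_r$ is added at local time $n+\nu$. Local time starts at zero, and $\mathbf e_r$ is the $r$th unit vector.

**Lemma 4.** Let $\bar w$ be the largest value of $|w|$ in the block. There is a constant $c_0$, depending only on $A,B,E$, such that the following holds whenever $\alpha>c_0\bar w$. The least-squares estimate $\check\Theta$ from the block is unique and satisfies $|\check\Theta-\Theta|\le c_0\bar w/\alpha$, for every $U'$ and all states at the start of the block.

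*Proof.* Take a unit vector $\xi=[\xi_x^\top\,\xi_u^\top]^\top$, and let $M=\bar w+\max|\xi^\top z(s)|$, with the maximum taken over the block. In sub-block $r$,
$$\xi^\top z(s)=f(s)+\alpha g_r(s-n-\nu)+O(\bar w).$$
Here $g_r$ vanishes at negative times, $g_r(0)=\xi_u^\top\mathbf e_r$, and $g_r(k)=\xi_x^\top A^{k-1}B\mathbf e_r$ for $k\ge1$.

The free response $f$ obeys the recurrence with polynomial $\det(\lambda I-A)q(\lambda)$. This polynomial has degree $n+\nu$ and does not depend on $U'$. The first $n+\nu$ values of $f$ are $O(M)$, so all its values in the sub-block are $O(M)$. Thus $\alpha|g_r(k)|\le cM$ for all $r$ and $0\le k\le n$.

Controllability gives $\alpha\le cM$. If $c_0$ is large, the matrix of regressors therefore has smallest singular value at least $\alpha/(2c)$. The estimate follows. $\Box$

### B. Data-Driven COOT Algorithm

**Algorithm 1** (run by each follower $i$).

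1. **Forwarding.** At each step, pass on newly obtained leader data $(E,F,v(0))$ and samples $(z_j(s),x_j(s+1))$, tagged with $j$, its class and $s$. Use any policy until the leader data arrive. Afterwards, compute $v(t)$ from (2).
2. **Rough estimate.** Let $\check\Theta_t$ be the minimum-norm least-squares estimate from the follower's latest completed block, or zero if there is none.
3. **Fine estimate.** With $h_t=\lceil\log t\rceil$ and $\mu_t=\sqrt t$, compute
$$\hat\Theta_t=\arg\min_{\Theta'}\ \sum_{\mathcal D_t}|x_j(s+1)-\Theta'z_j(s)|^2+\mu_t\|\Theta'-\check\Theta_t\|_F^2 .$$
Set $\hat K_t=K(\hat\Theta_t)$ and $\hat Z_t=Z(\hat\Theta_t)$. Set both to zero if $\hat\Theta_t\notin\mathcal O$.
4. **Probing.** At each time $\tau\ge\ell$ that is a power of two, start a block with $U'=\hat U_\tau$ and $\alpha=\tau^{1/3}$.
5. **Control.** Outside the blocks, apply $u(t)=-\hat K_t\big(x(t)-\hat X_tv(t)\big)+\hat U_tv(t)$.

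The leader data arrive in finite time by Assumption 3. The algorithm needs no stabilizing gain, no bound on $\Theta$, and no knowledge of $\Sigma$ or of the graph.

**Theorem 2.** Under Assumptions 1–4, let all followers run Algorithm 1. Then, almost surely, the time average in (5) converges to $J_i^*+\Lambda_i$ for every $i$.

*Proof.* Work on the probability-one event on which $|w_j(t)|=O(\sqrt{\log t})$ for all $j$. Constants may depend on the sample path, and $t$ is large.

*Step 1: estimation.* Lemma 4 gives $|\check\Theta_t-\Theta|=O(t^{-1/3}\sqrt{\log t})$. Let $\mathbf w$, $\mathbf z$ and $\boldsymbol\phi$ be the matrices with columns $w_j(s)$, $z_j(s)$ and $\phi(s)$, for $(j,s)\in\mathcal D_t$. The error $\tilde\Theta_t=\hat\Theta_t-\Theta$ equals
$$\tilde\Theta_t=\big[\mathbf w\mathbf z^\top+\mu_t(\check\Theta_t-\Theta)\big]V_t^{-1}.\tag{15}$$
We have $|\mathbf w|=O(\log t)$, $|\mathbf z^\top V_t^{-1/2}|\le1$ and $V_t\ge\mu_tI$. Hence $|\tilde\Theta_tV_t^{1/2}|=O(\log t)$, and so
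$$|\tilde\Theta_t|=O(t^{-1/4}\log t),\qquad |\tilde\Theta_tz_i(s)|=O(\log t)\quad(t-h_t\le s<t).\tag{16}$$
No bound on the states was used. In particular, $\hat\Theta_t\in\mathcal O$ eventually.

*Step 2: stability.* Let $Y(t)$ stack $\bar x(t),\bar z(t-1),\dots,\bar z(t-\nu)$. By (16),
$$|\tilde\Theta_t\phi(s)|\le c\log t+o(1)|Y(t)|\qquad(t-\nu\le s<t).$$
The recurrence $q(\sigma)\phi=0$ extends this bound to all $s\le t+\ell+\nu$ with $s\ge t$. Then (4) gives
$$|(\hat Z_t-Z)v(t+k)|\le c\log t+o(1)|Y(t)|\qquad(0\le k\le\ell).\tag{17}$$
Outside the blocks,
$$\varepsilon(t)=(K-\hat K_t)\bar x(t)+[\hat K_t\;I](\hat Z_t-Z)v(t).\tag{18}$$
Thus $|\varepsilon(t)|\le c\log t+o(1)|Y(t)|$.

The vector $Y$ obeys a linear system driven by $(\varepsilon,w)$. Its matrix is block triangular, with diagonal blocks $A-BK$ and a nilpotent shift, so it is Schur. In a suitable norm there is therefore a $\theta<1$ such that
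$$|Y(t+1)|\le\theta|Y(t)|+c\log t$$
outside the blocks.

During a block that starts at $\tau$, (17) gives $|Y(s)|\le c(|Y(\tau)|+\tau^{1/3})$ for $\tau\le s\le\tau+\ell$. Hence
$$|Y(2\tau)|\le c\theta^{\tau}\big(|Y(\tau)|+\tau^{1/3}\big)+c\log\tau.$$
This implies $|Y(\tau)|=O(\log\tau)$ at block starts. Consequently,
$$|\bar z(t)|\le c\tau^{1/3}\theta^{t-\tau}+c\log t\qquad(\tau\le t<2\tau).\tag{19}$$
The same argument applies to every follower.

*Step 3: linearization.* Call $t$ *ordinary* if $\tau+\log^2\tau\le t<2\tau$ for a block start $\tau$. For such $t$, (19) gives $\bar x(t)=O(\log t)$ and $\delta_t=O(t^{-1/4}\log^{3/2}t)$. By Lemma 3 and the definition of $\delta_t$,
$$W_t^{1/2}V_t^{-1}W_t^{1/2}=I+O(\delta_t),\quad |(\mathbf z-\boldsymbol\phi)^\top W_t^{-1/2}|\le\delta_t,\quad |W_t^{-1/2}\phi(t+k)|=O(1).$$
Also $\sqrt{\mu_t}\,|\check\Theta_t-\Theta|=O(t^{-1/12}\sqrt{\log t})$. Substitution in (15) yields
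$$\tilde\Theta_t\phi(t+k)=\mathbf w\boldsymbol\phi^\top W_t^{-1}\phi(t+k)+O(t^{-1/13}).$$
Since $K$ and $L_k$ are locally Lipschitz, (4), (16) and (18) give
$$\varepsilon(t)=\eta(t)+O(t^{-1/13}),\qquad \eta(t):=\sum_k\Psi_k\,\mathbf w\boldsymbol\phi^\top W_t^{-1}\phi(t+k)=O(\log t).$$
Only $O(\log^3T)$ times below $T$ are not ordinary. At each of them, $|\varepsilon|^2+|\eta|^2=O(T^{2/3})$. Therefore
$$\sum_{t<T}|\varepsilon|_G^2=\sum_{t<T}|\eta|_G^2+o(T).$$

*Step 4: averaging.* The vector $\eta(t)$ is a deterministic linear function of the noise in $[t-h_t,t)$. Since $\boldsymbol\phi\boldsymbol\phi^\top=W_t-\mu_tI$, Lemma 3 and (9) give
$$\mathbb E|\eta(t)|_G^2=\sum_{k,l}\phi(t+k)^\top\big(W_t^{-1}-\mu_tW_t^{-2}\big)\phi(t+l)\operatorname{tr}(\Psi_k^\top G\Psi_l\Sigma)=\Lambda(t)+o(1).$$
The variables $|\eta(t)|_G^2$ have bounded variances, and two of them are independent when their windows are disjoint. Their sum up to $T$ thus has variance $O(T\log T)$.

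Chebyshev's inequality and the Borel–Cantelli lemma show that their average tends to $\Lambda_i$ along $T=k^2$. The terms are nonnegative, so the convergence holds along all $T$. Finally, (19) gives $\sum_{t<T}|\bar z|^2=O(T\log^2T)$ and $|\bar x(T)|^2=o(T)$. Equation (6) completes the proof. $\Box$

## V. Optimality of the Algorithm

### A. Lower Bound for All Admissible Policies

A policy tuned to one plant attains $J^*$ on that plant, so a lower bound must allow an exceptional set. As in Rissanen's bounds for prediction [17], the set is null. The proof uses the Bayesian embedding of [18], [19].

It also uses Anderson's inequality [20] in the following form. If $\eta$ is a centered Gaussian vector and $G>0$, then for every fixed vector $y$ and every $M>0$,
$$\mathbb E\min(|y-\eta|_G^2,M)\ge\mathbb E\min(|\eta|_G^2,M).$$

**Theorem 3.** Under Assumptions 1–4, fix any admissible policy. For Lebesgue-almost every choice of the class parameters, the following holds almost surely. For each $i$, either $J_j=\infty$ for some $j\in\mathcal C_i$, or $J_i\ge J_i^*+\Lambda_i$. In particular,
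$$\sum_{i=1}^NJ_i\ge\sum_{i=1}^N(J_i^*+\Lambda_i).$$

*Proof.* Fix $i$ and the parameters of the other classes. Draw the parameter $\Theta$ of the class of $i$ with independent $\mathcal N(0,\Sigma)$ columns, independently of the noise and the seed. Let $\mathcal A$ be the event that $J_j<\infty$ for all $j\in\mathcal C_i$ and $J_i<J_i^*+\Lambda_i$. By Fubini's theorem, it suffices to prove $\mathbb P(\mathcal A)=0$.

*Step 1: the posterior.* Introduce extra observations $\Theta+(2s-1)^{-1/2}\Xi_s$ for $s\ge1$, where the $\Xi_s$ are independent copies of $\Theta$, independent of everything else. Let $\mathcal F_t$ be generated by:

- the extra observations up to time $t$;
- the seed and all the noise of the other classes;
- the states $x_j(s)$ with $j\in\mathcal C_i$ and $s\le t-d_{ij}$.

Use induction on $s$ and the triangle inequality $d_{il}\le d_{ij}+d_{jl}$. For every follower $j$ and every $s\le t-d_{ij}$, it follows that $z_j(s)$ is $\mathcal F_t$-measurable. The same induction shows that $z_j(s)$ does not depend on any $w_l(s')$ with $l\in\mathcal C_i$ and $s'\ge t-d_{il}$.

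Passing from $\mathcal F_t$ to $\mathcal F_{t+1}$ therefore reveals linear observations of $\Theta$, with $\mathcal F_t$-measurable regressors and fresh Gaussian noise. Bayes' rule gives
$$\Theta=\hat\Theta_t+\Sigma^{1/2}\mathcal N_tV_t^{-1/2}.\tag{20}$$
Here $\hat\Theta_t$ is now the posterior mean, and $\mathcal N_t$ is a standard Gaussian matrix independent of $\mathcal F_t$. The matrix $V_t$ is (12) with $h_t=t$ and $\mu_t=1+t^2$.

In particular, $\hat\Theta_t-\Theta=O_{\mathbb P}(1/t)$. Thus $\Theta$ and $\mathcal A$ are $\mathcal F_\infty$-measurable up to null sets. Hats below denote evaluation at $\hat\Theta_t$. On the event $\hat\Theta_t\notin\mathcal O$, whose probability tends to zero, evaluate at a fixed point of $\mathcal O$ instead.

*Step 2: the control error.* All estimates in this step hold on $\mathcal A$. There $\sum_{\mathcal D_t}|\bar z_j|^2=O(t)$, so $\delta_t\to0$. Lemma 3 gives
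$$\phi(t+k)^\top V_t^{-1}\phi(t+l)=\kappa_t(k,l)+o(1).$$
By (4) and (20), $(\hat Z_t-Z)v(t+k)=O_{\mathbb P}(1)$ for each fixed $k\ge0$. Since $V_t^{-1}\to0$, the $\mathcal F_t$-measurable vectors $a_k=V_t^{-1/2}\hat Z_tv(t+k)$ satisfy
$$a_k=V_t^{-1/2}\phi(t+k)+o_{\mathbb P}(1),\qquad a_k^\top a_l=\kappa_t(k,l)+o_{\mathbb P}(1).$$
Define
$$y_t=[\hat K_t\;I]\big(z(t)-\hat Z_tv(t)\big),\qquad \eta_t=\sum_k\hat\Psi_k\Sigma^{1/2}\mathcal N_ta_k .$$
The vector $y_t$ is $\mathcal F_t$-measurable, and $\eta_t$ is centered Gaussian given $\mathcal F_t$. We have the identity
$$\varepsilon(t)=y_t+[\hat K_t\;I](\hat Z_t-Z)v(t)+(K-\hat K_t)\bar x(t).$$
By (4) and (20), the middle term is $-\eta_t+o_{\mathbb P}(1)$. The last term is $O_{\mathbb P}(1/t)\,O(\sqrt t)$. Together with (9), this gives
$$\varepsilon(t)=y_t-\eta_t+o_{\mathbb P}(1),\qquad \hat\Lambda_t:=\mathbb E\big[|\eta_t|^2_{\hat G_t}\,\big|\,\mathcal F_t\big]=\Lambda(t)+o_{\mathbb P}(1).\tag{21}$$

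*Step 3: averaging.* Fix $M>0$ and put $\zeta_t=\min(|y_t-\eta_t|^2_{\hat G_t},M)$. We have $\min(a,M)\ge a-a^2/(4M)$. Also, the squared norm of a centered Gaussian vector has second moment at most three times its squared mean. Anderson's inequality therefore gives
$$\mathbb E[\zeta_t\,|\,\mathcal F_t]\ge\hat\Lambda_t-\hat\Lambda_t^2/M.\tag{22}$$

For $r>0$, let $\mathcal A_r=\mathcal A\cap\{\operatorname{Tr}_{\mathcal S}\omega\le r\}$, and let $\chi$ be its indicator. Since $\mathbb E[\chi\,|\,\mathcal F_t]\to\chi$ in $L^1$ and $0\le\zeta_t\le M$,
$$\mathbb E[\chi\zeta_t]=\mathbb E\big[\chi\,\mathbb E[\zeta_t\,|\,\mathcal F_t]\big]+o(1).$$
On $\mathcal A$, (21) implies $\zeta_t=\min(|\varepsilon(t)|_G^2,M)+o_{\mathbb P}(1)$. Bounded convergence, (21) and (22) now give
$$\mathbb E\big[\chi\min(|\varepsilon(t)|_G^2,M)\big]\ge\mathbb E[\chi\Lambda(t)]-r^2/M-o(1).$$
Average over $t<T$. The reverse Fatou lemma and Lemma 2 yield
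$$\mathbb E[\chi(J_i-J_i^*)]\ge\mathbb E[\chi\Lambda_i]-r^2/M .$$
Let $M\to\infty$. Since $J_i-J_i^*<\Lambda_i\le r$ on $\mathcal A_r$, it follows that $\mathbb P(\mathcal A_r)=0$. Letting $r\to\infty$ gives $\mathbb P(\mathcal A)=0$. $\Box$

Theorems 1–3 together give the following threshold.

**Corollary 1.** Let Assumptions 1–4 hold. If $\rho(E)\le1$, Algorithm 1 attains $J_i^*$ for every follower almost surely, even if the leader is unbounded. If $\rho(E)>1$, then for every admissible policy and almost every choice of plants, $\sum_iJ_i>\sum_iJ_i^*$ almost surely.

**Remark 3.** The unstable case also describes steps and sinusoids when the noise decays exponentially. Let the noise be $\gamma^{-(t+1)}w_i(t)$ with $\gamma>1$, and weight the stage cost by $\gamma^{2t}$. Multiplying all signals by $\gamma^t$ gives (1), (2) and (5) for the scaled system $(\gamma A_i,\gamma B_i,\gamma E)$. For such leaders, the price is then positive for almost every plant.

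### B. Effect of the Communication Topology

A sample that has crossed $d$ edges was recorded when the leader was smaller by a factor of about $\rho(E)^d$. This limits the benefit of cooperation.

**Theorem 4.** Under Assumptions 1–4, suppose that $\rho=\rho(E)>1$, that the eigenvalues of modulus $\rho$ are simple, and that $C_i\ne S_iK_i$. Then
$$\frac{c_1}{g_i}\le\Lambda_i\le\frac{c_2}{g_i},\qquad g_i=\sum_{j\in\mathcal C_i}\rho^{-2d_{ij}},$$
where $c_1,c_2>0$ do not depend on $N$, the graph or the class sizes.

*Proof.* By (7), $\|f\|^2=\sum_{j\in\mathcal C_i}\|\sigma^{-d_{ij}}f\|_\circ^2$. The eigenvalue hypothesis gives $\|\sigma^d\|_\circ\le c\rho^d$ for $d\ge0$. Hence $\|f\|^2\ge c\,g_i\|f\|_\circ^2$. Since $\omega$ does not depend on the graph, $\operatorname{Tr}_{\mathcal S}\omega\le c_2/g_i$.

The shifts of $\mathcal M_0$ span $\mathcal S$. Some $f\in\mathcal M_0$ therefore has a nonzero component $p$ along the eigenvalues of modulus $\rho$. Put $p_t=\rho^{-t}\sigma^tp$. The norms $\|p_t\|_\circ$, $t\in\mathbb Z$, lie between two positive constants, so
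$$\|p_t\|^2=\sum_{j\in\mathcal C_i}\rho^{-2d_{ij}}\|p_{t-d_{ij}}\|_\circ^2\le c\,g_i.$$
Since $\rho^{-t}\sigma^tf=p_t+o(1)$ belongs to $\mathcal M_t$, we have $\Lambda(t)\ge\omega(p_t)/(c\,g_i)-o(1)$. By (10), any $\nu$ consecutive values of $\omega(p_t)$ have a sum bounded below by a positive constant that does not depend on the graph. Averaging gives the lower bound. $\Box$

**Corollary 2.** Under the hypotheses of Theorem 4, let $N=b^D$ followers form one class with common weights $Q,R$. Let each receive messages from at most $b\ge2$ other followers. For fixed $b$ and $D\to\infty$, the minimum of $\max_i\Lambda_i$ over such graphs is of order
$$1\ \text{ if } b<\rho^2,\qquad 1/\log N\ \text{ if } b=\rho^2,\qquad N^{-(1-2\log_b\rho)}\ \text{ if } b>\rho^2 .$$

*Proof.* Put $s_D=\sum_{d=0}^D(b/\rho^2)^d$. At most $b^d$ followers have $d_{ij}=d$, so $g_i\le s_D+N\rho^{-2D}\le2s_D$.

For the converse, take the de Bruijn digraph on the words of length $D$ over $b$ letters, and attach the leader to any node. For $d\le D$, at least $b^d$ followers have $d_{ij}\le d$. Hence
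$$g_i=(1-\rho^{-2})\sum_{d\ge0}\rho^{-2d}\,\#\{j:d_{ij}\le d\}\ge(1-\rho^{-2})s_D .$$
By Theorem 4, the minimum is of order $1/s_D$. $\Box$

### C. Comparison With Internal Model Regulators

Consider a finite-dimensional time-invariant linear controller with inputs $(x_i,v)$ and output $u_i$. Call it *robust at* $\Theta$ if the loop it forms with $\Theta$ is Schur, and if $J_i<\infty$ almost surely for every plant near $\Theta$. This is the property that an internal model is designed to provide [6]. Let $\Lambda^{\rm lin}$ be $\operatorname{Tr}_{\mathcal S}\omega$, computed in the norm $\|\cdot\|_\circ$.

**Theorem 5.** Under Assumptions 1–4, every such controller that is robust at $\Theta$ has, on the plant $\Theta$, almost surely
$$J_i\ge J_i^*+\Lambda^{\rm lin}\ge J_i^*+\Lambda_i .$$

*Proof.* The second inequality follows from (8) and $\|f\|\ge\|f\|_\circ$.

Let $\mathcal T_s$, $s\ge1$, be the closed-loop impulse response from $w$ to $z$ at $\Theta$. For $\Theta'$ near $\Theta$, finite cost forces the exponentially growing part of the noise-free response to be $\phi'^+=Z(\Theta')v^+$. The perturbed loop is the nominal loop driven by $w=(\Theta'-\Theta)z$. Comparing the growing parts, and then using (4) with the two plants exchanged, gives
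$$\sum_{s\ge1}\mathcal T_s(\Theta'-\Theta)\phi'^+(t-s)=\phi'^+(t)-\phi^+(t)=\sum_kL_k(\Theta)(\Theta'-\Theta)\phi'^+(t+k).$$

Take $\Theta'=\Theta+\epsilon a\xi^\top$ for arbitrary vectors $a$ and $\xi$, divide by $\epsilon$, and let $\epsilon\to0$. The shifts of $\mathcal M_0$ span $\mathcal S$. With $Y_s=[K\;I]\mathcal T_s$, we therefore obtain
$$\sum_{s\ge1}Y_sf(-s)=\Psi[f]\qquad\text{for all }f\in\mathcal S .$$
Bessel's inequality, applied to each entry of $G^{1/2}Y_s\Sigma^{1/2}$, gives
$$\Lambda^{\rm lin}\le\sum_{s\ge1}\operatorname{tr}(Y_s^\top GY_s\Sigma).$$

Now $\varepsilon(t)$ is a deterministic sequence plus $\sum_{s=1}^tY_sw(t-s)$. By the ergodic theorem, the average squared $G$-norm of the random part tends to the sum above. The deterministic part has bounded average power because $J_i<\infty$. The cross term summed up to $T$ is thus Gaussian with variance $O(T)$, and is $o(T)$ almost surely. Lemma 2 completes the proof. $\Box$

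## VI. Examples

The examples are evaluated in closed form. Take scalar followers with $C=1$ and $S=0$. Then $\Psi[f]=-f(0)/B$, so $\omega(f)=\beta f(0)^2$ with $\beta=G\Sigma/B^2$.

*One follower and several modes.* Let $y_d(t)=\sum_{k=1}^\nu\lambda_k^t$, with $\nu\ge2$ and $\lambda_1>\dots>\lambda_\nu>1$. Suppose that $\mathcal M$ is spanned by some of these exponentials, and let $\Delta$ be the diagonal matrix of their bases. Their Gram matrix satisfies $\Gamma+\mathbf 1\mathbf 1^\top=\Delta\Gamma\Delta$. Taking determinants gives
$$\operatorname{Tr}_{\mathcal M}\omega=\beta\,\mathbf 1^\top\Gamma^{-1}\mathbf 1=\beta\big((\det\Delta)^2-1\big).$$
Here $\mathcal M_0=\operatorname{span}\{y_d,\sigma y_d\}$, and $\mathcal M_t$ converges to the span of the two fastest modes. Hence
$$\Lambda_i=\beta(\lambda_1^2\lambda_2^2-1),\qquad \Lambda^{\rm lin}=\beta(\lambda_1^2\cdots\lambda_\nu^2-1).$$
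The learning controller pays for two modes, one for each unknown parameter. A robust linear regulator pays for all $\nu$ modes. For the bases $4,3,2$, the two prices are $143\beta$ and $575\beta$. Their ratio can be made arbitrarily large by adding modes.

*One mode and many followers.* Let $y_d(t)=2^t$, and let all followers form one class. By (11), an isolated follower pays $3\beta$. On a bidirectional ring, the price tends to $9\beta/5$ as $N\to\infty$, so an unlimited number of partners saves only $40\%$. On the complete graph, the price is $12\beta/(N+3)$.

## VII. Conclusion

For controllable, square and nonresonant followers with measured states and Gaussian noise, the least total average cost of model-free COOT is $\sum_i(J_i^*+\Lambda_i)$ for almost every plant. A distributed least-squares algorithm attains it from any initial policy. For a minimal leader and generic plants, the price vanishes exactly when $\rho(E)\le1$. The results are asymptotic and assume that real-valued messages are transmitted exactly. Transient bounds, output feedback and the exact price under non-Gaussian noise are not treated.
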